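# The Price of a Shared Threshold in Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal classifier for a macro-averaged metric uses a separate threshold for each label, yet a single shared threshold is often competitive in practice. We determine how much sharing can cost. For a family of metrics containing the Jaccard index and every $F_\beta$-measure, we characterize the exact worst-case utility of the best shared threshold as a function of the Bayes utility. The characterization is a terminating recursion, which yields both the guarantees and the hardest distributions. It shows that, for any number of labels, sharing multiplies the Bayes loss by at most $4/3$ for macro-Jaccard and $(5+4\sqrt2)/7$ for macro-$F_1$, and that both constants are optimal. The worst-case regret is an explicit constant $0.112\ldots$ for Jaccard, and lies between $0.138$ and $1/7$ for $F_1$. In contrast, the worst-case ratio of utilities with $M$ labels is exactly the harmonic number $H_M$. A plug-in algorithm with one tuned parameter attains these guarantees in the limit.

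## 1 Introduction

Multilabel classifiers are commonly built by estimating the probability of each label and thresholding the estimates. Koyejo et al. [6] showed that the number of thresholds required depends on how the metric is averaged. Micro-averaged linear-fractional metrics are optimized by one threshold common to all labels, whereas macro-averaged metrics call for one threshold per label.

Their experiments contain a surprise. The shared-threshold algorithm is inconsistent for macro-averaged $F_1$ and Jaccard, but it obtained the best macro-averaged scores on three of their four datasets [6, Table 3]. They suggest a trade-off between statistical efficiency and flexibility. This raises a question that their analysis leaves open: *how much is the flexibility worth?*

There is no obvious reason for it to be worth little. The optimal threshold of a label under $F_1$ can lie anywhere in $(0,1/2]$, a wrong threshold can destroy nearly all of that label's utility, and the number of labels is unlimited. Nevertheless, we show that the labels cannot disagree very much. Some shared threshold is always within $1/7$ of the optimal macro-$F_1$, and some shared threshold has macro-Jaccard loss within a factor $4/3$ of the Bayes loss. No assumption is made on label frequencies, label correlations or margins.

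These bounds follow from our main result (Section 3), which identifies *every* affine lower bound on the shared-threshold utility in terms of the Bayes utility. We then give a plug-in algorithm that attains the bounds, and show that neither a constant threshold nor the micro-optimal threshold does so (Section 4). A small example illustrates the hardest distributions (Section 5).

### 1.1 Related Work

The threshold form of the optimal classifier is established in [5, 6, 8]. Kotłowski and Dembczyński [4] prove surrogate regret bounds, using separate thresholds for macro-averaging and a shared one for micro-averaging. Recent work [13] analyzes thresholds computed from a fixed-point equation. Parambath et al. [10] and Bascol et al. [1] bound the $F$-measure lost by using a misclassification cost other than the optimal one. Their bounds concern one $F$-measure at a time and deteriorate with the distance between the two costs. Waegeman et al. [12] study worst-case regret for the instance-wise $F$-measure, where the obstacle is label dependence. Overfitting of label-wise thresholds is examined in [7], and [14] compares a global threshold with separately tuned ones empirically. To our knowledge, the worst case of the best shared threshold under macro-averaging has not been determined before.

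We borrow several ideas from economics. The equation for the optimal threshold in Proposition 1 is the reservation-price equation of sequential search [9]. Randomizing a price to hedge against an unknown distribution is familiar from robust pricing and search [2, 11]. The harmonic upper bound in Theorem 5 adapts the standard single-price argument (see [3]), and our hard instances are analogues of equal-revenue distributions.

## 2 A Framework for Comparing Shared and Separate Thresholds

Let $(X,Y)\sim\mathbb P$ with $Y\in\{0,1\}^M$. Write $\eta_m(x)=\mathbb P(Y_m=1\mid X=x)$, and assume $\pi_m=\mathbb P(Y_m=1)>0$. We consider the linear-fractional metrics

$$\Psi=\frac{\nu\,\mathrm{TP}}{\nu\,\mathrm{TP}+\alpha\,\mathrm{FP}+\mathrm{FN}},\qquad \nu\ge1,\quad \alpha>0. \tag{1}$$

**Examples.** Jaccard has $\nu=\alpha=1$. The $F_\beta$-measure has $\nu=1+\beta^{-2}$ and $\alpha=\beta^{-2}$, so $F_1$ has $\nu=2$ and $\alpha=1$.

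As in [6], the macro-averaged utility $\mathcal U(\mathbf f)$ of a classifier is obtained by applying $\Psi$ to the population confusion matrix of each label and averaging over labels. Its loss is $1-\mathcal U(\mathbf f)$. Let $\mathbf f_\delta$ predict label $m$ when $\eta_m(x)>\delta$. We compare

$$\mathcal U^*=\sup_{\mathbf f}\mathcal U(\mathbf f)\qquad\text{and}\qquad \mathcal U^{\rm sh}=\sup_{\delta\in(0,1)}\mathcal U(\mathbf f_\delta).$$

The worst case is described by the *frontier*

$$\phi(u)=\inf\{\mathcal U^{\rm sh}:\ \mathcal U^*\ge u\},$$

where the infimum is over all $M$ and all $\mathbb P$.

### 2.1 Describing a Label by One Random Variable

Fix a label, drop its index, and put $\sigma=\nu-1$. Define

$$Z=\sigma+\alpha\,\frac{1-\eta(X)}{\eta(X)},\qquad t=\sigma+\alpha\,\frac{1-\delta}{\delta},$$

where $X$ is drawn *conditionally on the label being positive*. Then $\eta(X)>\delta$ if and only if $Z<t$. Sharing $\delta\in(0,1)$ is the same as sharing $t\in(\sigma,\infty)$.

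**Proposition 1.** *The utility of the label at threshold $t$, and its Bayes utility, are*

$$u(t)=\frac{\nu\,\Pr(Z<t)}{1+\mathrm E[Z;\,Z<t]},\qquad u^*=u(D)=\frac{\nu}{D}, \tag{2}$$

*where $D\ge\nu$ is the unique solution of $\mathrm E(D-Z)_+=1$. Every law of bounded support in $[\sigma,\infty)$ is the law of $Z$ for some label, with any sufficiently small prevalence $\pi$.*

This restates the known threshold rule [5, 8] in convenient coordinates. A proof is in Appendix A.1. It follows that the utilities of the labels are determined by the laws of their variables $Z$, and that label correlations play no role.

## 3 Characterizing the Price of Sharing

A label suffers from a threshold $t<D$ because it misses good predictions, and from a threshold $t>D$ because it makes bad ones. Both effects are paid for out of the label's positive examples, which limits how sensitive the label can be.

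To quantify this, call a finite measure $\omega$ on $[1,\infty)$ a *tail*, and write $|\omega|$ for its mass. The tail of a label is $\omega(\cdot)=\Pr(Z/D\in\cdot)/\Pr(Z<D)$. Each tail defines a measure $\mu_\omega$ on $[1,\infty)$, of mass at most one, by

$$\mu_\omega([1,s))=1-\frac{1+\omega([1,s))}{1+\int_{[1,s)}x\,\omega(dx)}. \tag{3}$$

This is the fraction of its Bayes utility that the label loses at the threshold $Ds$.

Given $a,b>0$, define functions on $(-1,\infty)$ by $V_0=0$ and

$$V_{j+1}(z)=\max\Big\{0,\ \sup_{\omega}\Big[a-\frac{bD}{\nu}+\int V_j(Ds)\,\mu_\omega(ds)\Big]\Big\},\qquad D=z+1+|\omega|. \tag{4}$$

Our main result is that this recursion determines the frontier.

**Theorem 2.** *The sequence $V_j$ is constant for $j\ge a\nu/b$. Denote its limit by $V_{a,b}$. The inequality*

$$\mathcal U^{\rm sh}\ge a\,\mathcal U^*-b \tag{5}$$

*holds for all $M$ and all $\mathbb P$ if and only if $V_{a,b}(\sigma)\le1$. Moreover, for $0<u<1$,*

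$$\phi(u)=\sup\{au-b:\ a,b>0,\ V_{a,b}(\sigma)\le1\}.$$

The proof, in Appendix A.3, reads the recursion in two ways. If $V_{a,b}(\sigma)\le1$, then $V_{a,b}$ is the survival function of a random threshold that satisfies the guarantee in expectation for every individual label. If $V_{a,b}(\sigma)>1$, then unrolling (4) builds a tree of labels that violates (5). In this tree, each child becomes useful only at thresholds where its parent has lost an equal amount of utility.

We now extract explicit constants. The first concerns the loss.

**Theorem 3.** *For all $M$ and $\mathbb P$,*

$$1-\mathcal U^{\rm sh}\le R_\nu\,(1-\mathcal U^*),\qquad R_\nu=\frac{(1+\sqrt\nu)^2}{1+2\sqrt\nu},$$

*and no smaller constant has this property. In particular, the constant is $4/3$ for Jaccard and $(5+4\sqrt2)/7\approx1.522$ for $F_1$.*

The second concerns the worst-case regret $\Delta=\sup_{M,\mathbb P}(\mathcal U^*-\mathcal U^{\rm sh})$.

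**Theorem 4.** *Let $q_*\approx1.423$ be the unique root greater than $1$ of $(2q+1)e^{q-1}=(q+1)^2$.*

1. *For Jaccard, $\Delta=\big(1+(2q_*+1)e^{q_*-1/q_*}\big)^{-1}=0.112\ldots$*
2. *For $F_1$, $\ 0.138<\Delta\le1/7<0.143$.*

For $F_1$, Theorem 2 determines $\Delta$, but we do not have a closed form.

Neither of these bounds depends on the number of labels. That number does matter when the Bayes utility is small. Let $H_M=\sum_{m=1}^M 1/m$.

**Theorem 5.** *For every metric (1) and every $M$,*

$$\sup_{\mathbb P}\ \frac{\mathcal U^*}{\mathcal U^{\rm sh}}=H_M.$$

*Furthermore, $\phi(u)=(1+o(1))\,u/\ln(1/u)$ as $u\to0$.*

Theorems 3–5 are proved in Appendices A.4–A.6.

**Remark 1.** *A classifier that uses $k$ distinct thresholds has utility at most $k\,\mathcal U^{\rm sh}$. By Theorem 5, retaining a fixed fraction of the Bayes utility can therefore require $\Omega(\log M)$ distinct thresholds.*

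**Remark 2.** *The guarantees use only that the score of each label is calibrated. They remain valid for any scores $s_m$ with $\mathbb P(Y_m=1\mid s_m(X))=s_m(X)$, if $\mathcal U^*$ is read as the utility of the best label-wise thresholds on those scores.*

## 4 A Plug-in Algorithm with One Threshold

To attain these guarantees, the threshold must be tuned, and tuned for the macro-averaged metric. The two obvious alternatives are strictly worse.

**Proposition 6.**

1. *Fix $\delta$ and let $\theta=\alpha(1-\delta)/\delta$. The worst-case ratio of the loss of $\mathbf f_\delta$ to the Bayes loss is $\max\{\theta,\,1+\nu/\theta\}$.*
2. *For every $M$ there is a sequence of distributions along which $\mathcal U^*\to1-1/M$, while the macro-averaged utility of the micro-optimal classifier tends to $0$.*

The proof is in Appendix A.7. The conflict behind the second part is discussed by Lipton et al. [8]. We therefore change the objective in the last step of the algorithm of [6].

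---

**Algorithm 1:** Shared-threshold plug-in estimator for macro-averaged metrics

**Input:** A sample $\mathcal S$ and a metric (1).

1. Split $\mathcal S$ into $\mathcal S_1$ and $\mathcal S_2$.
2. Fit $\hat\eta_1,\dots,\hat\eta_M$ on $\mathcal S_1$. Let $\hat{\mathbf f}_\delta$ predict label $m$ when $\hat\eta_m(x)>\delta$.
3. Choose $\hat\delta$ to maximize the macro-averaged metric of $\hat{\mathbf f}_\delta$ on $\mathcal S_2$, with $0/0=0$.

**Return:** $\hat{\mathbf f}_{\hat\delta}$.

---

**Theorem 7.** *Fix $M$ and $\mathbb P$. Suppose that $\hat\eta_m(X)\to\eta_m(X)$ in probability for every $m$, and that $|\mathcal S_2|\to\infty$. Then for each $\epsilon>0$, with probability tending to one, $\mathcal U(\hat{\mathbf f}_{\hat\delta})\ge\mathcal U^{\rm sh}-\epsilon$.*

The proof is in Appendix A.8. Algorithm 1 thus inherits every guarantee of Section 3 in the limit.

## 5 Examples

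### 5.1 A nearly worst-case distribution with nine labels

Consider the Jaccard metric. Five labels are uninformative, with $\eta\equiv1/5$. The other four have $\eta=1$ with probability $3/8$ and $\eta=1/5$ otherwise.

| Threshold | Each of the five labels | Each of the four labels | Macro-average |
|---|---|---|---|
| $\delta<1/5$ | $1/5$ | $1/2$ | $1/3$ |
| $\delta\ge1/5$ | $0$ | $3/4$ | $1/3$ |
| Label-wise optimum | $1/5$ | $3/4$ | $4/9$ |

Table 1: What one group gains from lowering the threshold, the other loses.

The regret is $1/9=0.111\ldots$, already close to the constant of Theorem 4. The remaining gap is closed by spreading the value $1/5$ over a range of values.

### 5.2 Comparison of thresholding rules

| Rule | Jaccard | $F_1$ |
|---|---|---|
| Shared, tuned for the macro-average | $4/3$ | $(5+4\sqrt2)/7$ |
| Best constant threshold | $(1+\sqrt5)/2$ | $2$ |
| Threshold $1/2$ | $2$ | $3$ |
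| Shared, tuned for the micro-average | $\infty$ | $\infty$ |

Table 2: Exact worst-case ratios of macro-averaged loss to Bayes loss over all $M$ and $\mathbb P$, from Theorem 3 and Proposition 6.

## 6 Conclusions and Future Work

We have characterized the worst-case cost of sharing a threshold under macro-averaged $F_\beta$ and Jaccard metrics. The cost is moderate in regret and in loss ratio, however many labels there are. It is logarithmic in utility ratio, and that ratio is large only when the labels are hard to predict. The unbounded loss ratio of the micro-optimal classifier is therefore caused by its tuning objective, and can be removed without adding a parameter. Open problems include a closed form for the $F_1$ regret, the exact frontier for $k\ge2$ thresholds, and the effect of miscalibrated scores.

# Appendix A: Proofs

## A.1 Proof of Proposition 1

Predicting the label where $\eta=0$ only adds false positives, so consider classifiers $f$ that vanish there. With expectations conditional on the label being positive,

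$$\mathrm{TP}=\pi\,\mathrm Ef,\qquad \mathrm{FN}=\pi(1-\mathrm Ef),\qquad \alpha\,\mathrm{FP}=\pi\,\mathrm E[f\cdot(Z-\sigma)].$$

Hence $\Psi=\nu\,\mathrm Ef/(1+\mathrm E[fZ])$, which gives $u(t)$.

The map $t\mapsto\mathrm E(t-Z)_+$ is continuous and unbounded, is at most $1$ at $t=\nu$, and is strictly increasing where positive. So $D$ exists, is unique, and is at least $\nu$. Every $f$ satisfies $\mathrm E[f\cdot(D-Z)]\le1$, which says $\Psi\le\nu/D$. Equality holds for $f=[\![Z<D]\!]$.

A bounded law for $Z$ corresponds to a law $Q$ for $\eta$ on some interval $[\eta_0,1]$ with $\eta_0>0$. For $\pi\le\eta_0$, give $\eta(X)$ the unconditional law $\pi Q(d\eta)/\eta$, with the remaining mass at $0$. Its law given a positive label is then $Q$. ∎

In the lower bounds we use finite *weighted families* of labels. After normalization, $\mathcal U^*$ and $\mathcal U^{\rm sh}$ are continuous in the weights, and rational weights are realized by repeating labels. It therefore suffices to violate an inequality strictly with a weighted family.

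## A.2 Two Lemmas on Tails

We first parametrize a tail $\omega$. Put $y=\ln(1+|\omega|)$. For $0\le v<y$, let $s(v)\ge1$ be the quantile of $\omega$ at mass $e^v-1$, and set

$$A(v)=e^{-v}\Big(1+\int_0^v s(w)e^w\,dw\Big).$$

Since $s$ is nondecreasing, $A\le s$. Thus $A(0)=1$ and $A'=s-A\ge0$ almost everywhere. Writing $p=A'/A$, we have $s=A(1+p)$.

The fraction in (3), evaluated at $s_0$, equals $1/A$ at the right end of the interval $\{v:s(v)<s_0\}$. Therefore $\mu_\omega$ is the image under $s(\cdot)$ of the measure $-d(1/A)=(p/A)\,dv$. In particular, (3) does define a measure.

For $x,y>0$ and $q=x/y$, let $\omega_{x,y}$ be the tail with $s(v)=(1+q)e^{qv}$ on $[0,y)$. Then $A=e^{qv}$. So $\mu_{\omega_{x,y}}$ is the law of $(1+q)e^{E}$ restricted to the event $E<x$, where $E$ is standard exponential. Consequently

$$|\omega_{x,y}|=e^y-1,\qquad \int d\mu_{\omega_{x,y}}=1-e^{-x},\qquad \int s\,d\mu_{\omega_{x,y}}=x+\frac{x^2}{y}. \tag{6}$$

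**Lemma 8.** *A label with tail $\omega$ and $z=\mathrm E[Z\mid Z<D]$ has $D=z+1+|\omega|$, and for every $t$,*

$$u(t)\ge u^*\big[\Pr(Z<t\mid Z<D)-\mu_\omega\{s:Ds<t\}\big]. \tag{7}$$

*Conversely, for each $z\ge\sigma$ and each tail $\omega$ of bounded support, there is a label with $D=z+1+|\omega|$ and*

$$u(t)=u^*\big[[\![z<t]\!]-\mu_\omega\{s:Ds<t\}\big]. \tag{8}$$

**Proof.** Let $r=\Pr(Z<D)=1/(1+|\omega|)$. The equation for $D$ reads $r(D-z)=1$. This gives $D=z+1+|\omega|$ and $1+\mathrm E[Z;Z<D]=rD$.

For $t\le D$, the denominator in (2) is at most $rD$, because $Z\ge0$. This proves (7) in that range. For $t=Ds>D$, the ratio $u(t)/u^*$ is the fraction in (3), so (7) is an equality.

For the converse, let the law of $Z$ be proportional to a unit atom at $z$ plus the image of $\omega$ under $s\mapsto Ds$. Then $\mathrm E(D-Z)_+=1$, and (7) is an equality for all $t$. ∎

**Lemma 9.** *Let $W(z)=\max_i(T_i-k_iz)$ be a finite maximum with $k_i\ge0$, one of whose pieces is identically zero. For all $D>0$, $q\ge0$ and tails $\omega$, with $y=\ln(1+|\omega|)$,*

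$$\frac1D\int W(Ds)\,\mu_\omega(ds)\le q^2y+\int_D^\infty\max_i\Big(\frac{T_i}{B}-k_i-2q\sqrt{k_i}\Big)\frac{dB}{B}. \tag{9}$$

*In particular,*

$$\int(T-Ds)_+\,\mu_\omega(ds)\le|\omega|\qquad\text{whenever }(T-D)_+^2\le4D. \tag{10}$$

**Proof.** With $B=DA(v)$, the left side of (9) equals $\int_0^y\frac pB\,W(B(1+p))\,dv$. Since $(\sqrt{k_i}\,p-q)^2\ge0$,

$$\frac pB\big(T_i-k_iB(1+p)\big)\le q^2+p\Big(\frac{T_i}B-k_i-2q\sqrt{k_i}\Big).$$

Maximize over $i$ and integrate, using $p\,dv=dB/B$. The maximum is nonnegative, so the range of $B$ may be extended to infinity. This proves (9).

For (10), take $W=(T-z)_+$ and $q=(T-D)_+/(2D)$. The integral on the right of (9) vanishes, and $Dq^2y\le y\le|\omega|$. ∎

## A.3 Proof of Theorem 2

**Termination.** Put $L=a\nu/b$. By induction, each $V_j$ is nonnegative, nonincreasing, convex, at most $ja$, and zero on $[L-1,\infty)$. Convexity is preserved because, for fixed $\omega$, $D$ is affine in $z$ and $\mu_\omega$ does not depend on $z$. Being convex on an open interval, $V_j$ is continuous.

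The value $V_{j+1}(z)$ depends only on the restriction of $V_j$ to $[z+1,\infty)$. A second induction therefore gives $V_{j+1}(z)=V_j(z)$ for $z\ge L-1-j$. For $j\ge L$ this covers the whole domain, so $V_{a,b}$ is a fixed point of (4).

**Sufficiency.** Call a function $V$ on $[\sigma,\infty)$ a *certificate* for $(a,b)$ if it is continuous, convex, nonincreasing and eventually zero, has $V(\sigma)\le1$, and satisfies

$$a-\frac{bD}\nu+\int V(Ds)\,\mu_\omega(ds)\le V(z),\qquad D=z+1+|\omega|, \tag{11}$$

for all $z\ge\sigma$ and all tails $\omega$. If $V_{a,b}(\sigma)\le1$, then $V_{a,b}$ is a certificate. We show that any certificate implies (5).

Let $\lambda$ be the measure on $(\sigma,\infty)$ with $\lambda((z,\infty))=V(z)$. For any label, integrate (7) against $\lambda$, then apply Jensen's inequality and (11):

$$\int u\,d\lambda\ \ge\ u^*\Big(\mathrm E[V(Z)\mid Z<D]-\int V(Ds)\,d\mu_\omega\Big)\ \ge\ u^*\Big(a-\frac{bD}\nu\Big)=au^*-b.$$

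Average over labels. Since $\lambda$ has mass at most one, the averaged left side is at most $\mathcal U^{\rm sh}$.

**Necessity.** We prove the following by induction on $j$.

**Claim.** *For all $z\ge\sigma$ and $\epsilon>0$, there is a finite, possibly empty, family of labels with weights $w_m\ge0$ such that*

$$\sum_m w_mu_m(t)\le[\![z<t]\!]\ \text{ for all }t,\qquad \sum_m w_m(au_m^*-b)\ge V_j(z)-\epsilon.$$

If $V_j(z)=0$, the empty family works. This covers $j=0$.

Otherwise choose $\omega$ within $\epsilon/3$ of the supremum defining $V_j(z)$. We may assume that $\omega$ is concentrated on a bounded interval $[1,S)$. Indeed, restricting $\omega$ to $[1,S)$ leaves $\mu_\omega$ unchanged there and does not increase $D$, while $V_{j-1}$ is nonincreasing and eventually zero.

Take the label in (8) as a root, with weight $1/u^*=D/\nu$. It contributes $[\![z<t]\!]-\mu_\omega\{s:Ds<t\}$ to the first sum and $a-bD/\nu$ to the second.

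By uniform continuity, we can partition $[1,S)$ into intervals $I_i=[s_{i-1},s_i)$ such that

$$\sum_i\mu_\omega(I_i)V_{j-1}(Ds_i)\ge\int V_{j-1}(Ds)\,d\mu_\omega-\epsilon/3.$$

For each $i$, add the family given by the induction hypothesis at $Ds_i$ with tolerance $\epsilon/3$, multiplying its weights by $\mu_\omega(I_i)$. These families add at most

$$\sum_i\mu_\omega(I_i)[\![Ds_i<t]\!]\le\mu_\omega\{s:Ds<t\}$$

to the first sum. They add at least $\int V_{j-1}(Ds)\,d\mu_\omega-2\epsilon/3$ to the second. This proves the claim.

If $V_{a,b}(\sigma)>1$, the claim at $z=\sigma$ gives a family with $\sum_m w_m(au_m^*-b)>1\ge\sup_t\sum_m w_mu_m(t)$. After normalization, it strictly violates (5).

**The frontier.** Merging the label sets of two problems in a rational proportion averages their values of $\mathcal U^*$, and gives at most the average of their values of $\mathcal U^{\rm sh}$. Since $\phi$ is bounded, it is therefore convex. It is also nondecreasing, with $\phi(0)=0$.

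Thus at each point of $(0,1)$, $\phi$ has a supporting line $au-b$ with $a,b\ge0$. A line with $a\ge0$ lies below $\phi$ exactly when (5) always holds. Replacing $(a,b)$ by $(a+\epsilon,b+\epsilon)$ preserves (5), so positive pairs suffice in the supremum. ∎

## A.4 Proof of Theorem 3

Take $a=R_\nu$ and $b=R_\nu-1=\nu/(1+2\sqrt\nu)$. Put $T=\nu+2\sqrt\nu$ and

$$V(z)=\frac{(T-z)_+}{1+2\sqrt\nu}.$$

Then $V(\sigma)=1$. After multiplication by $1+2\sqrt\nu$, condition (11) becomes

$$T-z-|\omega|+\int(T-Ds)_+\,d\mu_\omega\le(T-z)_+.$$

Since $D\ge\nu$, we have $(T-D)_+^2\le4\nu\le4D$, so this follows from (10). Hence $V$ is a certificate, and the upper bound holds.

For sharpness, put $z_0=\nu+\sqrt\nu$ and use two weighted labels. The first has weight one, with $Z=\sigma$ with probability $1-\epsilon$ and $Z=z_0$ otherwise. By (2), its loss is $\epsilon/\nu+O(\epsilon^2)$ for $t\le z_0$. For $t>z_0$ its loss is larger by $g=\epsilon/\sqrt\nu+O(\epsilon^2)$.

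The second label has $Z\equiv z_0$ and weight $g(1+z_0)/\nu$. Its weighted utility is $0$ for $t\le z_0$ and $g$ for $t>z_0$.

Every shared threshold therefore has weighted regret $g$. The weighted Bayes loss is

$$\frac\epsilon\nu+\frac{g(1+\sqrt\nu)}\nu+O(\epsilon^2)=\frac{g(1+2\sqrt\nu)}{\nu}+O(\epsilon^2).$$

As $\epsilon\to0$, the ratio of losses tends to $1+\nu/(1+2\sqrt\nu)=R_\nu$. ∎

## A.5 Proof of Theorem 4

Throughout, take $a=1$ and write $b=\nu/(T+1)$.

**Lower bounds.** The zero tail in (4) gives $V_{1,b}(z)\ge(T-z)/(T+1)$. Substitute this into (4) at $z=\sigma$ with the tail $\omega_{x,y}$. By (6),

$$(T+1)\big(V_{1,b}(\sigma)-1\big)\ge T(1-e^{-x})-(\sigma+e^y)\Big(1+x+\frac{x^2}y\Big).$$

Theorem 2 now implies, for all $x,y>0$,

$$\Delta\ge\frac{\nu}{1+K_\nu(x,y)},\qquad K_\nu(x,y)=\frac{(\sigma+e^y)(1+x+x^2/y)}{1-e^{-x}}.$$

For $F_1$, $K_2(0.5,0.45)<13.42$, so $\Delta>0.138$.

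For Jaccard, $K_1$ tends to infinity at the boundary of the quadrant and at infinity, so its minimum $T_*$ is attained at a critical point. With $q=x/y$, the critical-point equations are

$$1+x(1+q)=q^2=(1+2q)(e^x-1).$$

They give $x=q-1$, $y=1-1/q$ and $(2q+1)e^{q-1}=(q+1)^2$. The function $q-1+\ln(2q+1)-2\ln(q+1)$ is increasing for $q\ge1$ and changes sign between $1.422$ and $1.424$. Hence

$$T_*=(2q_*+1)e^{q_*-1/q_*}\in(7.88,\,7.92),\qquad \Delta\ge\frac1{1+T_*}.$$

**Certificates.** Take $(T,z_1)=(T_*,3)$ for Jaccard and $(T,z_1)=(13,85/13)$ for $F_1$. Define

$$W(z)=(T-z)_++\nu\,\frac{(z_1-z)_+}{z_1-\sigma},\qquad V=\frac{W}{T+1}.$$

Then $V(\sigma)=1$, and (11) follows once we show

$$\int W(Ds)\,d\mu_\omega\le|\omega|+\nu\,\frac{(z_1-z)_+}{z_1-\sigma}. \tag{12}$$

In both cases $(T-z_1-1)^2\le4(z_1+1)$. For $z\ge z_1$ we have $D\ge z_1+1$ and $W(Ds)=(T-Ds)_+$, so (12) follows from (10).

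On $[\sigma,z_1]$, for fixed $\omega$, the left side of (12) is convex in $z$ and the right side is affine. It remains only to check $z=\sigma$. There $D=\sigma+e^y=\nu+|\omega|$, and (12) reads

$$\frac1D\int W(Ds)\,d\mu_\omega\le1. \tag{13}$$

This is trivial if $y=0$ or $D\ge T$, so assume neither. We apply (9), using the identity

$$\int_D^\infty\Big(\frac CB-c\Big)_+\frac{dB}B=\psi\Big(\frac CD,c\Big),\qquad \psi(h,c)=\begin{cases}h-c-c\ln(h/c),&h>c,\\0,&h\le c.\end{cases}$$

**Jaccard.** Here $D=e^y$, and the nonzero pieces of $W$ are $T-z$ and $T+1-\frac43z$. Choose $q>0$ with $(2q+1)e^{(q+1)y}=T$, which is possible because $e^y<T$. We claim that

$$\frac1D\le\frac13+0.3\,q. \tag{14}$$

This is clear for $q\ge3$. For $q<3$ it is equivalent to

$$g(q):=(q+1)\ln\big(\tfrac13+0.3q\big)-\ln(2q+1)+\ln T\ge0.$$

The function $g$ is convex on $[0,3]$, with $g(1.2)>0.03$ and $|g'(1.2)|<0.003$. Its tangent at $1.2$ is thus positive on $[0,3]$, which proves (14).

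Since $2(\sqrt{4/3}-1)>0.3$, (14) shows that the steeper piece never exceeds the other in the maximum in (9). Put $x=qy$, so that $T/D=(1+2q)e^x$. The right side of (9) is then

$$q^2y+\psi\Big(\frac TD,1+2q\Big)=Te^{-y}(1-e^{-x})-x-\frac{x^2}y.$$

This is at most $1$ because $T=T_*\le K_1(x,y)$. Hence (13) holds, and $\Delta=1/(1+T_*)$.

**$F_1$.** Here $D=1+e^y\in(2,13)$, and the nonzero pieces of $W$ are $13-z$ and $13+\frac{85}{36}-\frac{49}{36}z$. Using $\max\{0,h,h'\}\le h_++(h'-h)_+$, the right side of (9) is at most

$$G_q(D)=q^2\ln(D-1)+\psi\Big(\frac{13}D,\,1+2q\Big)+\psi\Big(\frac{85}{36D},\,\frac{13+12q}{36}\Big).$$

For fixed $q$, this is convex in $y=\ln(D-1)$. Indeed, with $w=1/D\le1/2$, the $y$-derivative of $\psi(C/D,c)$ is $-(Cw-c)_+(1-w)$, and $(Cw-c)_+(1-w)$ is nondecreasing on $[0,1/2]$. It therefore suffices to evaluate $G_q$ at the endpoints of intervals covering $[2,13]$.

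| Range of $D$ | $q$ | $G_q$ at left end | $G_q$ at right end |
|---|---|---|---|
| $[2,\,2.25]$ | $2$ | $<0.20$ | $<0.95$ |
| $[2.25,\,2.5]$ | $5/4$ | $<0.92$ | $<0.97$ |
| $[2.5,\,3.5]$ | $1$ | $<0.993$ | $<0.991$ |
| $[3.5,\,13]$ | $3/5$ | $<0.71$ | $<0.90$ |

Thus (13) holds, and $\Delta\le2/14$. ∎

## A.6 Proof of Theorem 5

**Guarantees.** If $t\ge D$, then $\mathrm E(t-Z)_+\ge1$, which by (2) says $u(t)\ge\nu/t$. Order the labels so that $D_1\le\dots\le D_M$. The threshold $t=D_m$ gives each of the first $m$ labels utility at least $u_m^*$. Hence

$$u_m^*\le\min\{1,\ M\,\mathcal U^{\rm sh}/m\}.$$

Averaging over $m$ yields $\mathcal U^*\le H_M\,\mathcal U^{\rm sh}$. Comparing the average with an integral yields $\mathcal U^*\le\mathcal U^{\rm sh}\big(1+\ln(1/\mathcal U^{\rm sh})\big)$, so $\phi(u)\ge(1-o(1))\,u/\ln(1/u)$.

**Sharpness of $H_M$.** Let $z_j=jN^M$ for $1\le j\le M$, and $z_{M+1}=\infty$. For label $m$, let $Z$ take the values $z_j$, $m\le j\le M$, with probabilities proportional to $N^j$. Let $N\to\infty$. For $t\in(z_j,z_{j+1}]$, (2) gives

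$$u_m(t)=(1+o(1))\,\frac{\nu N^{-M}}{j}\quad\text{if }m\le j,\qquad u_m(t)=0\quad\text{if }m>j.$$

So $M\,\mathcal U^{\rm sh}\sim\nu N^{-M}$, while $M\,\mathcal U^*\sim\nu N^{-M}H_M$.

**Sharpness for $\phi$.** Put $L=a\nu/b$ and $\ell=\ln L$. We show that

$$V_{a,b}(\sigma)\ge(1-o(1))\,a\ell\qquad\text{as }L\to\infty, \tag{15}$$

uniformly in $a$. Use the tail $\omega=\omega_{x,y}$ with $x=\ell^{1/3}$ and $y=\ell^{2/3}$, so that $q=\ell^{-1/3}$. With $D=z+e^y$, the fixed-point equation gives

$$V_{a,b}(z)\ge a(1-D/L)_++\int V_{a,b}(Ds)\,d\mu_\omega.$$

The positive part is permitted because both terms vanish when $D\ge L$.

Let $E_1,E_2,\dots$ be independent standard exponentials. Define $z_0=e^y/q$, $D_j=z_j+e^y$ and $z_{j+1}=D_j(1+q)e^{E_{j+1}}$. For large $L$ we have $z_0\ge\sigma$, and iterating the last inequality $n$ times gives

$$V_{a,b}(\sigma)\ge V_{a,b}(z_0)\ge a\sum_{j=0}^{n-1}\mathrm E\big[(1-D_j/L)_+;\ E_1,\dots,E_j<x\big].$$

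Take $n=\lfloor(1-\epsilon)\ell\rfloor$. Since $D_j\le(1+q)z_j$, every $j<n$ satisfies

$$\ln D_j\le\ln z_0+2nq+\sum_{i\le n}E_i=o(\ell)+\sum_{i\le n}E_i.$$

By the law of large numbers, with probability tending to one all these $D_j$ are at most $L^{1-\epsilon/2}$. The probability that some $E_i\ge x$ with $i\le n$ is at most $ne^{-x}\to0$. Since $\epsilon$ is arbitrary, (15) follows.

Finally, $au-b>0$ requires $L>\nu/u$. If also $V_{a,b}(\sigma)\le1$, then (15) gives $a\le(1+o(1))/\ln(1/u)$ as $u\to0$. Theorem 2 yields $\phi(u)\le(1+o(1))\,u/\ln(1/u)$. ∎

## A.7 Proof of Proposition 6

**Part 1.** It suffices to consider one label. Put $t=\sigma+\theta$, $d=D-\nu$ and $C=\nu/u(t)$. The Bayes loss is $d/D$, and the loss at $t$ is $1-\nu/C$.

Suppose $t\ge D$, and let $r=\Pr(Z<D)$. Lemma 8 gives $r\ge1/(1+d)$. By (2), $D\le C\le rD+(1-r)t$. Hence $C-\nu\le\theta d/(1+d)$, and the loss is at most $\theta d/D$.

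Suppose $t<D$. If $d\ge\theta$, the Bayes loss is at least $\theta/(\nu+\theta)$, so the ratio is at most $1+\nu/\theta$. If $d<\theta$, put $\rho=\Pr(Z<t)$. From $Z\ge\sigma$ and $\mathrm E(D-Z)_+=1$ we get

$$1+\sigma\rho\le1+\mathrm E[Z;Z<t]\le D-t+t\rho.$$

Thus $\rho\ge1-d/\theta$, and $C\le t+(D-t)/\rho\le\nu+d/(\theta-d)$. Since $\nu\ge1$, the loss is at most $d/\theta$. The ratio is then at most $D/\theta\le1+\nu/\theta$.

The label with $Z\equiv t$ attains the ratio $1+\nu/\theta$. For $\theta>1$, a label with mass $\epsilon$ just below $t$ and the rest at $\sigma$ has ratio approaching $\theta$ as $\epsilon\to0$.

**Part 2.** The micro-averaged utility is given by (2) applied to the prevalence-weighted mixture of the laws of $Z_1,\dots,Z_M$. Let $Z_1\equiv N$. Let every other label have mass $N^{-1/2}$ at $N$ and the rest at $\sigma$.

Make the other labels so rare that the mixture has $D>N$. This is possible because $D\to N+1$ as their prevalences vanish. The micro-optimal classifier then predicts every label wherever its probability is positive. As $N\to\infty$, the utility of each label under this classifier tends to $0$, while $u_1^*\to0$ and $u_m^*\to1$ for $m\ge2$. ∎

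## A.8 Proof of Theorem 7

The denominator of (1) is at least $\mathrm{TP}+\mathrm{FN}=\pi_m>0$. So $\Psi$ is Lipschitz on a neighborhood of the population confusion matrices of each label.

The map $\delta\mapsto\mathcal U(\mathbf f_\delta)$ is right-continuous. We can therefore choose $\delta_0$ that is not an atom of any $\eta_m(X)$ and satisfies $\mathcal U(\mathbf f_{\delta_0})>\mathcal U^{\rm sh}-\epsilon/2$. Convergence of the $\hat\eta_m$ then gives $\mathcal U(\hat{\mathbf f}_{\delta_0})\to\mathcal U(\mathbf f_{\delta_0})$ in probability.

Conditionally on $\mathcal S_1$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the empirical confusion matrices on $\mathcal S_2$ approach their population values uniformly in $\delta$, at a rate independent of the $\hat\eta_m$. Since $\hat\delta$ maximizes the empirical metric, $\mathcal U(\hat{\mathbf f}_{\hat\delta})\ge\mathcal U(\hat{\mathbf f}_{\delta_0})-o_p(1)$, and the theorem follows. ∎
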